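# Undirected Vertex Connectivity Augmentation and Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed vertex connectivity augmentation is a special case of covering a crossing supermodular function on pairs of sets. The algorithm of Végh and Benczúr [2008] solves it using only this abstract structure. The complexity of the undirected problem is open. We connect it to matroid parity in three ways.

First, the undirected counterpart of the covering problem contains the parity problem of every matroid. It is therefore NP-hard and needs exponentially many oracle calls. Second, undirected vertex connectivity augmentation itself contains the parity problem of every count matroid, including graphic and planar rigidity matroids. Third, suppose that the deficient cuts with at least two vertices on each side can be oriented consistently. Then the undirected problem reduces exactly to the parity problem of a matroid whose rank function is computed by directed augmentation. For these instances we obtain a polynomial time approximation scheme, with no restriction on the initial or the target connectivity. We do not settle the complexity of the general problem.

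Key Words and Phrases: Vertex connectivity augmentation, matroid parity, set pairs, approximation scheme

## 1. *Introduction*

In vertex connectivity augmentation we are given a graph and an integer $k$, and we look for a smallest set of new edges that makes the graph $k$-connected. For directed graphs, Frank and Jordán [1995] proved a min-max formula as a special case of a theorem on covering pairs of sets. Végh and Benczúr [2008] restated this theorem in terms of interval covers of posets and gave a combinatorial algorithm for it. They closed by asking how much the interval covering problem can express, and by recalling that undirected augmentation is unsolved.

The undirected problem is polynomial for fixed $k$ [Jackson and Jordán 2005] and for $(k-1)$-connected inputs [Végh 2011]. Its complexity in general is still open [Korhonen and Thorup 2026]. On $n$ vertices, the case $k=n-2$ is maximum matching in the complement graph, and $k=n-3$ is maximum square-free 2-matching. The latter problem and its relatives have been studied through jump systems [Bérczi and Kobayashi 2012; Kobayashi et al. 2012; Iwamasa et al. 2023]. Noguchi and Terao [2026] gave an approximation scheme for maximum square-free 2-matching.

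These special cases might suggest that the undirected problem differs from the directed one by matching theory. We show that it also contains matroid parity. The basic example is as follows. Let $\Gamma$ be a loopless graph whose edge set $\Omega$ is partitioned into pairs. Let $\nu$ be the largest number of pairs whose union is a forest. Build a graph $G$ from two cliques:

- The first consists of the vertices of $\Gamma$ and at least $|\Omega|+2$ further vertices.
- The second has vertex set $\Omega$.

Delete the edge between the two members of each pair, and join every $e\in\Omega$ to its two ends in $\Gamma$. The minimum number of edges that make $G$ $(|\Omega|+1)$-connected is then exactly $|\Omega|-\nu$. Hence any algorithm or min-max theorem for undirected augmentation must also handle graphic matroid parity, the problem solved by Lovász [1980, 1981]. To our knowledge this has not been observed before. We prove it for all count matroids.

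The same idea has a stronger consequence in the abstract setting. For set functions, the directed covering theory has an undirected counterpart [Benczúr and Frank 1999], and one might hope for the same with set pairs. We show that covering a symmetric crossing supermodular function on set pairs by undirected edges contains the parity problem of an arbitrary matroid. An efficient algorithm for undirected augmentation therefore cannot rely only on supermodularity, symmetry and the computation of tight elements.

We also prove a partial converse. Call an instance *orientable* if its non-edges can be oriented so that every cut with fewer than $k$ separating vertices, and at least two vertices on each side, is crossed in only one direction. No condition is placed on cuts with a single vertex on one side. Orientable instances include the example above, all graphs with bipartite complement, and all graphs whose complement has no 4-cycle. We reduce every orientable instance to one matroid parity problem, with the algorithm of Végh and Benczúr as the rank oracle. The local search of Lee et al. [2013] then gives an approximation scheme.

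These results fall short of deciding the complexity of undirected augmentation. Count matroids are linear, so our reduction does not prove NP-hardness for graphs. Orientability is also a real restriction, as we explain in Section 6.

Section 2 gives the definitions and states the main theorems. Section 3 treats the abstract covering problem. Section 4 proves the two reductions for graphs, and Section 5 derives the approximation scheme and bounds the running times.

## 2. *Set Pairs, Bicliques and Matroids*

A *pair* $Z=(X,Y)$ consists of two disjoint nonempty subsets of a finite set $V$. Two pairs $Z=(X,Y)$ and $Z'=(X',Y')$ are *dependent* if $X\cap X'\neq\emptyset$ and $Y\cap Y'\ne\emptyset$, and *independent* otherwise. For dependent pairs put

$$Z\wedge Z'=(X\cap X',\,Y\cup Y'),\qquad Z\vee Z'=(X\cup X',\,Y\cap Y').\tag{1}$$

We write $Z\le Z'$ if $X\subseteq X'$ and $Y\supseteq Y'$. A family closed under (1) is a *crossing family*. An integer function $p$ on such a family is *crossing supermodular* if

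$$p(Z)+p(Z')\le p(Z\wedge Z')+p(Z\vee Z')$$

for all dependent $Z,Z'$ with positive values. An arc *covers* $(X,Y)$ if it leads from $X$ to $Y$. A multiset of arcs *covers* $p$ if every member $Z$ is covered at least $p(Z)$ times.

THEOREM 2.1 [Frank and Jordán 1995]. *The minimum number of arcs covering a crossing supermodular function $p$ equals the maximum sum of $p$ over pairwise independent members of the family.*

The *reverse* of $Z=(X,Y)$ is $Z^*=(Y,X)$. In the *undirected covering problem* the crossing family is closed under reversal, $p$ is crossing supermodular, and $p(Z^*)=p(Z)$. An undirected edge covers $(X,Y)$ if it joins $X$ to $Y$, and we want a smallest multiset of edges covering $p$.

The *slack* of $Z$ with respect to a multiset $F$ is the number of edges of $F$ covering $Z$, minus $p(Z)$. A *slack query* specifies $F$ and a nonempty, linearly ordered subfamily. It returns the first member of minimum slack in that subfamily, together with its slack. Such a query can evaluate $p$. It can also find the minimal or maximal tight element of an interval, which is the basic operation of Végh and Benczúr [2008].

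THEOREM 2.2. *The undirected covering problem is NP-hard, even when membership in the family and the function $p$ are computable in polynomial time. Moreover, let $1\le t<m$. On instances with $2m+1$ vertices and $0\le p\le 2t$, every deterministic algorithm that computes the optimum by slack queries needs at least $\binom mt$ queries in the worst case.*

We next recall matroid parity. Let the ground set $\Omega$ of a matroid $M$ be partitioned into two-element sets $\{e,\bar e\}$, called *lines*. A *matching* is a set of lines whose union is independent. The maximum size of a matching is denoted by $\nu(M)$.

A *count matroid* is given by an integer $\ell\ge0$, a set $C$, and a subset $N(e)\subseteq C$ with $|N(e)|\ge\ell+1$ for each element $e$. Write $N(X)=\bigcup_{e\in X}N(e)$. A set $I$ is independent if

$$|X|\le |N(X)|-\ell\quad\text{for all nonempty }X\subseteq I.\tag{2}$$

This defines a matroid [Edmonds 1970]. The case $\ell=0$ gives the loopless transversal matroids. The case $\ell=1$ and $|N(e)|=2$ gives the loopless graphic matroids. Doubling every vertex of a graph and taking $\ell=3$ gives its planar rigidity matroid.

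Now let $G$ be an undirected graph on $n\ge k+2$ vertices; the case $n=k+1$ is trivial. Let $\mathrm{opt}(G,k)$ be the minimum number of new edges that make $G$ $k$-connected. We work in the complement $H$ of $G$ and put

$$d=n-k-1\ge1.$$

A *biclique* of $H$ is a pair $Z=(X,Y)$ such that all edges between $X$ and $Y$ belong to $H$. We denote this edge set by $E(Z)$. For bicliques we use the function

$$p(X,Y)=|X|+|Y|-d-1=k-|V\setminus(X\cup Y)|.\tag{3}$$

A biclique is *deficient* if $p(Z)>0$, and *nontrivial* if $|X|,|Y|\ge2$. A set $K\subseteq E(H)$ is *admissible* if it contains the edge set of no deficient biclique. Equivalently, $K$ has maximum degree at most $d$ and contains no nontrivial deficient biclique.

For $F\subseteq E(H)$, the graph $G+F$ is $k$-connected exactly when $E(H)\setminus F$ is admissible. So if $\mu(H)$ is the largest size of an admissible set, then

$$\mathrm{opt}(G,k)=|E(H)|-\mu(H).\tag{4}$$

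For subgraphs of $H$ and auxiliary graphs, we keep $d$ fixed and use the first expression in (3).

*Definition 2.3.* The instance $(G,k)$ is *orientable* if $H$ has an orientation with the following property. For every nontrivial deficient biclique $(X,Y)$, either all its edges lead from $X$ to $Y$, or all lead from $Y$ to $X$.

THEOREM 2.4. *Let $M$ be a direct sum of count matroids whose ground set $\Omega\ne\emptyset$ is partitioned into lines. In polynomial time we can construct an orientable instance $(G,k)$ of minimum degree $k-1$ such that*

$$\mathrm{opt}(G,k)=|\Omega|-\nu(M).$$

*Every optimal augmentation yields a maximum matching. If $M$ is given as a single graphic matroid, then $k=|\Omega|+1$, and for any fixed $\delta>0$ we can also ensure $k\le n^{\delta}$.*

THEOREM 2.5. *Orientability can be tested in polynomial time. For an orientable instance $(G,k)$ we can construct in polynomial time an integer $\tau_0$ and a matroid $M$, with a partition into lines and a polynomial time rank oracle, such that*

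$$\mathrm{opt}(G,k)=\tau_0-\nu(M).$$

*For every fixed $\varepsilon>0$, an augmentation of an orientable instance with at most $(1+\varepsilon)\,\mathrm{opt}(G,k)$ edges can be found in polynomial time.*

We end the section with the form in which we use the directed theory. The application of Theorem 2.1 to subgraphs without large bicliques goes back to Frank [2003].

Let $B=(S,T;E)$ be a simple bipartite graph, and write its bicliques with $X\subseteq S$ and $Y\subseteq T$. A *packing* is a family of edge-disjoint bicliques. Put $\tau(B)=|E|-\mu(B)$.

LEMMA 2.6. *The number $\tau(B)$ is the maximum of $\sum_{Z\in\mathcal Z}p(Z)$ over all packings $\mathcal Z$. A maximum admissible set of $B$ can be found in $O(|S\cup T|^7)$ time.*

PROOF. The bicliques form a crossing family on which (3) satisfies the supermodular inequality with equality. Two bicliques are independent exactly when they are edge-disjoint. If a multiset of arcs covers $p$, then deleting the corresponding edges from $E$ leaves an admissible set.

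Conversely, let $E\setminus F$ be admissible, and suppose that $F$ has fewer than $p(Z)$ edges in some biclique $Z=(X,Y)$. Since $p(Z)\le|X||Y|$, some edge $xy$ of $Z$ is not in $F$. Each edge of $F\cap E(Z)$ has an end outside $\{x,y\}$. Delete one such end for each edge. What remains is a deficient biclique in $E\setminus F$, a contradiction. So $F$ covers $p$, and the formula follows from Theorem 2.1.

If $|S\cup T|\le d+1$, then $E$ is admissible. Otherwise take the complete digraph on $S\cup T$ and delete the arc from $s\in S$ to $t\in T$ for every $st\in E$. Restoring a set $F\subseteq E$ makes this digraph $(|S\cup T|-d-1)$-connected exactly when $E\setminus F$ is admissible. The algorithm of Végh and Benczúr [2008] finds a minimum such $F$ within the stated time. □

## 3. *Covering Set Pairs by Undirected Edges*

We give the construction for polymatroids, since this takes no extra work. Let $f$ be a monotone submodular integer function on the subsets of $\Omega$, with $f(\emptyset)=0$. A *matching* is now a vector $y\in\mathbb Z_+^\Omega$ with $y(e)=y(\bar e)$ for every line and $y(X)\le f(X)$ for every $X$. Its size is $y(\Omega)/2$, and $\nu(f)$ is the maximum size. For the rank function of a matroid this agrees with the earlier definition.

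Fix a positive integer $u\ge\max_e f(\{e\})$ and a new vertex $r$. On $V=\Omega\cup\{r\}$ take the pairs

$$W_X=(X,\{r\})\quad(\emptyset\ne X\subseteq\Omega),\qquad U_e=(\{e\},\{\bar e,r\})\quad(e\in\Omega),$$

together with their reverses. Set

$$p(W_X)=p(W_X^*)=u|X|-f(X),\qquad p(U_e)=p(U_e^*)=u.$$

LEMMA 3.1. *This is an instance of the undirected covering problem, and its optimum is $u|\Omega|-\nu(f)$.*

PROOF. Up to reversing both pairs, two distinct members are dependent only in the following cases:

- They are $W_X$ and $W_{X'}$ with $X\cap X'\ne\emptyset$.
- They are $U_e$ and $W_X$ with $e\in X$.
- They are $U_e$ and $U_{\bar e}^*$.

In the first case, (1) gives $W_{X\cap X'}$ and $W_{X\cup X'}$, and the required inequality is the submodularity of $f$. In the other two cases the pairs are comparable. So the family is crossing and $p$ is crossing supermodular.

Given a matching $y$, take $y(e)$ copies of $e\bar e$ for every line and $u-y(e)$ copies of $er$ for every element. Then $U_e$ is covered $u$ times and $W_X$ is covered $u|X|-y(X)\ge p(W_X)$ times. This cover has $u|\Omega|-y(\Omega)/2$ edges.

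Conversely, let a cover contain $z(e)$ copies of $er$, and put $w(e)=\max\{0,u-z(e)\}$. For $X\subseteq\Omega$ let $X'=\{e\in X:w(e)>0\}$. Then

$$w(X)=u|X'|-z(X')\le f(X')\le f(X).$$

Hence $y(e)=\min\{w(e),w(\bar e)\}$ defines a matching. Since $U_e$ and $U_{\bar e}$ are covered, there are at least $\max\{w(e),w(\bar e)\}$ copies of $e\bar e$. The edges $er$, $\bar er$ and $e\bar e$ therefore have total multiplicity at least

$$2u-w(e)-w(\bar e)+\max\{w(e),w(\bar e)\}=2u-y(e).$$

Summing over the lines gives at least $u|\Omega|-\nu(f)$. □

*Remark 3.2.* Suppose $f$ is a direct sum on $\Omega_1\cup\Omega_2$ and every line meets both parts. Keep only the pairs $W_X,U_e$ from $\Omega_1$ and the pairs $W_X^*,U_e^*$ from $\Omega_2$. The same proof, with arcs $er$, $r\bar e$ and $e\bar e$ for $e\in\Omega_1$, expresses polymatroid intersection as a directed covering problem. This is in line with the derivation of the matroid partition theorem by Frank and Jordán [1995]. Forgetting the directions thus corresponds to passing from intersection to parity.

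PROOF OF THEOREM 2.2. We use the hard matroids of Lovász [1981] and Jensen and Korte [1982]; see also Schrijver [2003, Chapter 43]. Take $m$ lines, an integer $q$ with $1\le q<m$, and a family $\mathcal H$ of $q$-sets of lines. Put $f(X)=2q-1$ if $X$ is the union of a member of $\mathcal H$, and $f(X)=\min\{|X|,2q\}$ otherwise.

Two such unions share at most $2q-2$ elements, so $f$ is the rank function of a paving matroid. We have $\nu(f)=q$ if some $q$-set is missing from $\mathcal H$, and $\nu(f)=q-1$ otherwise. Apply Lemma 3.1 with $u=1$.

For NP-hardness, identify the lines with the vertices of a graph, and let $\mathcal H$ consist of the $q$-sets that are not cliques. Then $p$ is computable in polynomial time. The optimum tells whether the graph has a clique of size $q$.

For the query bound, put $q=m-t$, so that $0\le p\le2t$. Run the algorithm on the instance in which $\mathcal H$ contains all $q$-sets. Every answer names one pair. If there are fewer than $\binom mt$ queries, then some union $X$ of $q$ lines is such that neither $W_X$ nor $W_X^*$ is named.

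Remove this $q$-set from $\mathcal H$. This raises the slack of these two pairs by one and changes nothing else, so every answer remains correct. The optimum, however, decreases by one. The algorithm is therefore wrong on one of the two instances. □

## 4. *Connectivity Augmentation*

4.1. FROM MATROID PARITY TO AUGMENTATION. For count matroids, the construction of Section 3 can be imitated by the cuts of a graph. The vertex $r$ is replaced by large cliques of $G$, and the pairs $U_e$ become degree constraints.

PROOF OF THEOREM 2.4. Let the summands of $M$ have ground sets $\Omega_j$ and data $(\ell_j,C_j,N)$, with the sets $C_j$ disjoint. Choose any $d\ge|\Omega|+\max_j|C_j|$. Add new elements to each $C_j$ to obtain disjoint sets $\widehat C_j$ of size $d+\ell_j+1$. Each $\widehat C_j$ has more than $|\Omega|$ new elements, so we can assign to each $e\in\Omega_j$ its own new element $z_e\in\widehat C_j$.

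The graph $H$ has as vertices $\Omega$, the sets $\widehat C_j$, and some pendant vertices. An element $e\in\Omega_j$ is joined to:

- every vertex of $\widehat C_j\setminus N(e)$;
- its mate $\bar e$, by a *line edge*;
- $|N(e)|-\ell_j-1$ pendant vertices of its own.

There are no other edges. Every element of $\Omega$ has degree $d+1$, and all other degrees are at most $d$. Let $G$ be the complement of $H$ and put $k=n-d-1$. Then $G$ has minimum degree $k-1$.

No line edge $e\bar e$ lies on a 4-cycle, since the other neighbors of $e$ and $\bar e$ lie outside $\Omega$ and are pairwise nonadjacent. No pendant edge lies on a 4-cycle either. Hence every nontrivial biclique has one side in some $\Omega_j$ and the other in $\widehat C_j$. Orienting the edges from $\Omega_j$ to $\widehat C_j$ shows that the instance is orientable.

*Lower bound.* Let $K$ be admissible. Let $I$ consist of the elements of $\Omega$ that keep all their non-line edges in $K$. We claim that $I$ is independent. If a nonempty $X\subseteq I\cap\Omega_j$ violated (2), then $(X,\widehat C_j\setminus N(X))$ would be a biclique of $K$ with

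$$|X|+d+\ell_j+1-|N(X)|\ge d+2$$

vertices, which is impossible.

An element of $I$ must lose its line edge, because its degree in $H$ is $d+1$. An element outside $I$ loses a non-line edge, and these edges are distinct for distinct elements. So a line inside $I$ accounts for at least one deleted edge, and every other line accounts for at least two. If $I$ contains $s$ lines, then

$$|E(H)\setminus K|\ge|\Omega|-s\ge|\Omega|-\nu(M).\tag{5}$$

*Upper bound.* Let $I$ be the union of a maximum matching. Delete the line edges inside $I$, and delete $ez_e$ for every $e\notin I$. This removes $|\Omega|-\nu(M)$ edges and leaves maximum degree $d$.

Consider a remaining biclique $(X,Y)$ with $X\subseteq\Omega_j$ and $Y\subseteq\widehat C_j$. We have $|N(X)|\ge|X\cap I|+\ell_j$. This follows from (2) if $X\cap I\ne\emptyset$, and from $|N(e)|>\ell_j$ otherwise. The set $Y$ avoids $N(X)$ and also the vertices $z_e$ for $e\in X\setminus I$. Hence

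$$|X|+|Y|\le|X|+(d+\ell_j+1)-(|X\cap I|+\ell_j)-|X\setminus I|=d+1.$$

So the remaining edges form an admissible set, and the formula follows from (4). For an optimal augmentation, equality holds in (5), and the lines in the corresponding set $I$ form a maximum matching.

For a single graphic matroid there are no pendant vertices, and $n=|\Omega|+d+2$. Thus $k=|\Omega|+1$ for every choice of $d$, and taking $d\ge k^{1/\delta}$ gives $k\le n^\delta$. □

If there are two summands and every line meets both, then $H$ is bipartite. By the proof of Lemma 2.6, the same construction then reduces the intersection of two count matroids to directed vertex connectivity augmentation.

4.2. DEGREE BOUNDS IN THE DIRECTED PROBLEM. For the converse we need to know how the directed optimum depends on degree bounds. The next two lemmas are related to the characterization of degree-specified simple augmentations by Bérczi and Frank [2018]. We prove the versions we need from Lemma 2.6.

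Fix a simple bipartite graph $B=(S,T;E)$. For $c:S\cup T\to\{0,\dots,d\}$, let $\mu(c)$ be the largest size of an admissible set with degree at most $c(v)$ at every vertex $v$.

LEMMA 4.1. *We have*

$$\mu(c)=\min_{U\subseteq S\cup T}\bigl\{c(U)+\mu(B-U)\bigr\}.\tag{6}$$

*An admissible set attaining $\mu(c)$ can be found by one directed augmentation on at most $(d+1)|S\cup T|$ vertices.*

PROOF. Obtain $B_c$ by attaching $d-c(v)$ new pendant edges to every vertex $v$. These edges lie in no nontrivial biclique. Hence an admissible set obeying $c$ stays admissible when all of them are added.

Conversely, suppose that an admissible set of $B_c$ misses a new edge at $v$. Add that edge, and if the degree of $v$ becomes $d+1$, remove an old edge at $v$. The set stays admissible and does not shrink. Repeating this gives a set that contains all new edges, and its old edges obey $c$. This proves the algorithmic claim and shows that

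$$\tau(B_c)=|E|-\mu(c).$$

The inequality $\le$ in (6) is clear. For the other direction, take an optimal packing in $B_c$. A member that contains a new edge at $v$ is a star with center $v$, and its value is its number of edges minus $d$. Let $U$ be the set of these centers, and let $E_1$ be the set of old edges used by these stars. Their total value is at most

$$|E_1|+\sum_{v\in U}\bigl((d-c(v))-d\bigr)=|E_1|-c(U).$$

From every other member delete the vertices of $U$, and discard the member if a side becomes empty. For a biclique $Z=(X,Y)$, the quantity

$$|E(Z)|-p(Z)=(|X|-1)(|Y|-1)+d$$

is nonnegative and nondecreasing in both sides. So each member loses at most as much value as it loses edges. The lost edges are incident with $U$ and are disjoint from $E_1$. The surviving members form a packing in $B-U$. Therefore

$$|E|-\mu(c)\le\bigl(|E|-|E(B-U)|\bigr)-c(U)+\tau(B-U).$$

This rearranges to $\mu(c)\ge c(U)+\mu(B-U)$. □

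For $P\subseteq S$ and $Q\subseteq T$, let $B[P,Q]$ be the subgraph induced by $P\cup Q$, and put $g(P,Q)=\mu(B[P,Q])$.

LEMMA 4.2. *For all $P,P'\subseteq S$ and $Q,Q'\subseteq T$,*

$$g(P,Q)+g(P',Q')\ge g(P\cap P',Q\cup Q')+g(P\cup P',Q\cap Q').$$

PROOF. Denote the four induced subgraphs, in this order, by $B_1,B_2,B_\wedge,B_\vee$. Let $L$ be the set of edges that join $P\setminus P'$ to $Q\setminus Q'$, or $P'\setminus P$ to $Q'\setminus Q$. The incidence vectors of the edge sets satisfy

$$\chi_{B_1}+\chi_{B_2}=\chi_{B_\wedge}+\chi_{B_\vee}+\chi_L.\tag{7}$$

It therefore suffices to prove

$$\tau(B_1)+\tau(B_2)-|L|\le\tau(B_\wedge)+\tau(B_\vee).\tag{8}$$

Take optimal packings in $B_1$ and $B_2$. We first remove the edges of $L$ from them. Let $(X,Y)$ belong to the first packing, and suppose that $X_0=X\setminus P'$ and $Y_0=Y\setminus Q'$ are both nonempty. This member contains $|X_0||Y_0|$ edges of $L$.

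- If $X_0\ne X$, delete $X_0$ from $X$.
- If $X_0=X$ and $Y_0\ne Y$, delete $Y_0$ from $Y$.
- If $X_0=X$ and $Y_0=Y$, discard the member.

In each case the total value drops by at most $|X_0||Y_0|$. Treat the second packing in the same way. Let $\mathcal Z$ be the union of the resulting packings, with multiplicities. Its value is at least the left side of (8). By (7),

$$\sum_{Z\in\mathcal Z}\chi_{E(Z)}\le\chi_{B_\wedge}+\chi_{B_\vee}.\tag{9}$$

As long as two members are dependent and incomparable, replace them by the two pairs in (1). This preserves the total value and (9). It also preserves the sum of the numbers $|X|-|Y|$ and strictly increases the sum of their squares. So the process ends, and then any two dependent members are comparable. Order equal copies arbitrarily.

Three members forming a chain would share an edge, contrary to (9). Hence no member has both a member below it and a member above it.

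Suppose that $(X,Y)$ lies below $(X',Y')$. The edges between $X$ and $Y'$ are used twice, so (9) gives $X\subseteq P\cap P'$ and $Y'\subseteq Q\cap Q'$. Thus the lower member lies in $B_\wedge$ and the upper member lies in $B_\vee$.

A member $(X,Y)$ comparable with no other also lies in one of these two graphs. It lies in $B_\wedge$ if $X\subseteq P\cap P'$. Otherwise (9) forces $Y\subseteq Q\cap Q'$, and it lies in $B_\vee$.

Assign the lower members to $B_\wedge$, the upper members to $B_\vee$, and each remaining member to a graph containing it. This splits $\mathcal Z$ into a packing in $B_\wedge$ and a packing in $B_\vee$. Now (8) follows from Lemma 2.6. □

4.3. FROM AUGMENTATION TO MATROID PARITY. Let $(G,k)$ be orientable, and fix an orientation as in Definition 2.3. Let $S=\{v^+:v\in V\}$ and $T=\{v^-:v\in V\}$. Define $B$ by taking the edge $u^+v^-$ for every edge of $H$ oriented from $u$ to $v$. We identify the edges of $B$ with those of $H$.

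For a vertex $v$ with $\deg_H(v)\le d$, put $a(v)=b(v)=\deg_B(v^+)$. For every other vertex put

$$a(v)=\max\{0,d-\deg_B(v^-)\},\qquad b(v)=\min\{d,\deg_B(v^+)\}.$$

In both cases $0\le a(v)\le b(v)\le d$, and

$$b(v)-a(v)\le\max\{0,\deg_H(v)-d\}=\max\{0,k-\deg_G(v)\}.\tag{10}$$

LEMMA 4.3. *A set $K$ is admissible in $H$ if and only if it is admissible in $B$ and, for every $v$, there is an integer $j(v)\in[a(v),b(v)]$ with*

$$\deg_K(v^+)\le j(v),\qquad\deg_K(v^-)\le d-j(v).$$

PROOF. Every biclique of $B$ is a biclique of $H$ with the same number of vertices. By the choice of orientation, every nontrivial deficient biclique of $H$ is, up to reversal, a biclique of $B$. So $K$ is admissible in $H$ exactly when it is admissible in $B$ and $\deg_K(v^+)+\deg_K(v^-)\le d$ for every $v$.

The existence of $j(v)$ implies this degree condition. Conversely, assume the degree condition and take $j(v)=\max\{a(v),\deg_K(v^+)\}$. Then $j(v)\le b(v)$. Moreover, $\deg_K(v^-)$ is at most $d-\deg_K(v^+)$, and it is also at most $\min\{d,\deg_B(v^-)\}\le d-a(v)$. □

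It remains to decide how each vertex divides its allowance $d$ between its two copies. We encode this choice by lines. For every $v$ create $b(v)-a(v)$ lines, each with one element *located* at $v^+$ and the other at $v^-$. Let $\Omega$ be the set of all these elements.

For $J\subseteq\Omega$, write $J(x)$ for the number of elements of $J$ located at a vertex $x$ of $B$. Write $J(A)$ for the corresponding number for a vertex set $A$. Define

$$c_J(v^+)=a(v)+J(v^+),\qquad c_J(v^-)=d-a(v)-J(v^-),$$

$$\rho(J)=\mu(c_J)+J(T)-\mu(c_\emptyset).\tag{11}$$

All values of $c_J$ lie between $0$ and $d$.

LEMMA 4.4. *The function $\rho$ is the rank function of a matroid $M$ on $\Omega$.*

PROOF. For $R\subseteq S\cup T$ put $U_R=(S\setminus R)\cup(T\cap R)$ and

$$\varphi(R)=g(S\cap R,\,T\setminus R)+c_\emptyset(U_R).$$

The first term is submodular in $R$ by Lemma 4.2, and the second is modular up to a constant. Also

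$$c_J(U_R)+J(T)=c_\emptyset(U_R)+J(S\setminus R)+J(T\setminus R).$$

Let $\Omega_R$ be the set of elements located in $R$. Lemma 4.1 now gives

$$\rho(J)+\mu(c_\emptyset)=\min_R\bigl\{\varphi(R)+|J\setminus\Omega_R|\bigr\}.\tag{12}$$

Thus adding an element to $J$ increases $\rho$ by $0$ or $1$, and clearly $\rho(\emptyset)=0$.

Let $R$ and $R'$ attain the minimum in (12) for $J$ and $J'$. Checking each element separately gives

$$|J\setminus\Omega_R|+|J'\setminus\Omega_{R'}|\ge|(J\cap J')\setminus\Omega_{R\cap R'}|+|(J\cup J')\setminus\Omega_{R\cup R'}|.$$

Together with the submodularity of $\varphi$, this shows that $\rho$ is submodular. □

LEMMA 4.5. *Put $\tau_0=|E(H)|-\mu(c_\emptyset)$. Then $\mathrm{opt}(G,k)=\tau_0-\nu(M)$. From a matching of size $s$, one directed augmentation yields an augmentation of $G$ with $\tau_0-s$ edges.*

PROOF. The choices of $j$ in Lemma 4.3 give exactly the vectors $c_J$ in which $J$ is a union of lines. For such a set, $J(T)=|J|/2$. By (11),

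$$\mu(H)=\mu(c_\emptyset)+\max\bigl\{\rho(J)-|J|/2:\ J\text{ is a union of lines}\bigr\}.$$

The union of a matching of size $s$ gives the value $s$. Conversely, a basis of $J$ has $\rho(J)$ elements on $|J|/2$ lines, so it contains at least $\rho(J)-|J|/2$ whole lines. Hence the maximum equals $\nu(M)$, and the formula follows from (4).

If $J$ is the union of a matching of size $s$, then $\mu(c_J)=\mu(c_\emptyset)+s$. Lemma 4.1 finds a set $K$ of this size, and $K$ is admissible in $H$ by Lemma 4.3. The required augmentation is $E(H)\setminus K$. □

## 5. *Approximation and Running Times*

We use the following theorem.

THEOREM 5.1 [Lee et al. 2013]. *For every fixed $\eta>0$, a matching of size at least $(1-\eta)\nu(M)$ can be found in polynomial time in any matroid $M$ given by an independence oracle.*

PROOF OF THEOREM 2.5. We first find the orientation. Call two edges $uv$ and $uw$ of $H$ *linked* if some nontrivial deficient biclique has $u$ on one side and $v,w$ on the other. This holds exactly when $v$ and $w$ have another common neighbor $u'$ in $H$ such that fewer than $k$ other vertices separate $\{u,u'\}$ from $\{v,w\}$ in $G$. All linked pairs can thus be found by $O(n^4)$ maximum flow computations.

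A biclique is connected. Hence an orientation satisfies Definition 2.3 exactly when any two linked edges both leave, or both enter, their common vertex. These conditions are equations modulo 2 with two variables each. A graph search solves them or shows that the instance is not orientable.

For an orientable instance, construct $M$ and $\tau_0$ as in Section 4.3. There are at most $nd$ lines. By Lemma 4.1, each evaluation of $\rho$ takes one directed augmentation on at most $2n^2$ vertices. This takes $O(n^{14})$ time by Lemma 2.6; we have not tried to optimize the exponent. The formula for the optimum is Lemma 4.5.

Every augmentation must raise all degrees of $G$ to at least $k$. So (10) gives

$$\nu(M)\le\sum_v\bigl(b(v)-a(v)\bigr)\le\sum_v\max\{0,k-\deg_G(v)\}\le2\,\mathrm{opt}(G,k).$$

Apply Theorem 5.1 with $\eta=\varepsilon/2$ to obtain a matching of size $s$. Lemma 4.5 turns it into an augmentation with

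$$\tau_0-s\le\mathrm{opt}(G,k)+\eta\,\nu(M)\le(1+\varepsilon)\,\mathrm{opt}(G,k)$$

edges. □

## 6. *Conclusion*

The covering problem behind directed augmentation becomes intractable when its edges are undirected. A polynomial algorithm for undirected vertex connectivity augmentation, if there is one, must therefore use properties of graph cuts beyond symmetry and crossing supermodularity. It must also solve the parity problem of every count matroid.

For orientable instances, the exact complexity now depends on the matroids (11). A polynomial parity algorithm for these matroids would solve all orientable instances. NP-hardness of the parity instances constructed in Section 4.3 would make undirected augmentation NP-hard. We do not know whether either holds.

Our converse does not cover all graphs. Suppose that $G$ has three disjoint, pairwise nonadjacent sets, each with at least two vertices and fewer than $k$ neighbors. Choosing one vertex from each gives a triangle of $H$ whose edges are pairwise linked, and no valid orientation exists. Whether the reduction to matroid parity or the approximation scheme extends to such instances remains open.
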